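\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}[section]
\newtheorem{ques}{Question}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Binary perceptron: a short proof that efficient algorithms\\ reach a cluster of large diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Typical solutions of the binary perceptron are isolated. Abbe, Li and Sly proved that at low constraint density there is nevertheless a cluster of almost maximal diameter, in which a solution can be found in quadratic time. They also proved that at any density most large-margin solutions lie in clusters of linear diameter. We give short, self-contained proofs of these three theorems, for both the symmetric and the asymmetric model. We sign the columns so that all prefix sums stay close to a target. Flipping the signs from left to right is then a path of solutions. The analysis rests on one Taylor estimate for a barrier function of the kind used by Bansal and Spencer. The same estimate shows that every large-margin solution, with no exceptions, lies in a cluster of linear diameter.
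\end{abstract}

\section{Introduction}

The binary perceptron models a single neuron with $\pm1$ weights that has to store random patterns. Its study as a random constraint satisfaction problem goes back to Gardner and Derrida \cite{GD88} and Krauth and M\'ezard \cite{KM89}, and a symmetric version was introduced in \cite{APZ19}.

Both versions fit into one definition. Fix a density $\alpha>0$ and put $m=\lfloor\alpha n\rfloor$. Let $G$ be a uniformly random matrix in $\{\pm1\}^{m\times n}$, with columns $g_1,\dots,g_n$. The set of solutions is
\[
S(G):=\Big\{X\in\{\pm1\}^n:\ \tfrac{1}{\sqrt n}(GX)_i\in I_\kappa\ \text{ for } i=1,\dots,m\Big\}.
\]
In the asymmetric binary perceptron (ABP), $I_\kappa=[\kappa,\infty)$ with $\kappa\in\bR$. In the symmetric binary perceptron (SBP), $I_\kappa=[-\kappa,\kappa]$ with $\kappa>0$.

Almost all solutions of the SBP are isolated \cite{PX21,ALS21}; see \cite{GL26} for the ABP and other models. On the other hand, efficient algorithms do find solutions at low density \cite{KR98,LSZ24,JL26}. Baldassi et al.\ \cite{BIL15} attributed this to rare, well-connected regions of $S(G)$. Abbe, Li and Sly \cite{ALS22} proved that such a region exists and can be reached efficiently, and called it the wide web. In a complementary direction, for Gaussian $G$, online algorithms cannot find isolated solutions \cite{LS26}.

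The proof in \cite{ALS22} uses a multiscale majority algorithm in the style of \cite{KR98}, with a number of rounds that grows with $n$. It interpolates between the outputs on neighboring inputs in every round. This produces a tree of candidate solutions, and the empirical distribution of the row sums is controlled inductively along each branch. In this paper we prove the same theorems with one scale, one run of an algorithm, and one real-valued potential.

\subsection{Prefix sums and the wide web}

Given $X\in\{\pm1\}^n$, let $X^{(t)}$ be $X$ with its first $t$ entries flipped, and let $P_t=\sum_{j\le t}X_jg_j$. Then
\begin{equation}\label{eq:flip}
GX^{(t)}=P_n-2P_t .
\end{equation}
So if $\|P_t\|_\infty\le\kappa\sqrt n/3$ for every $t$, then $X^{(0)},\dots,X^{(n)}$ is a path of SBP solutions from $X$ to $-X$. For the ABP we keep $P_t$ small until time $(1-\veps)n$. The remaining columns, which are never flipped, are used to raise all the row sums. In both models, connectivity is thus reduced to making the prefix sums follow a prescribed trajectory.

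\subsection{The discrepancy and perceptron interplay}

Keeping signed sums of random vectors small is the online balancing problem of Bansal and Spencer \cite{BS20}, and our algorithm is a variant of theirs. We take from them the inverse polynomial barrier, which they trace to \cite{BSS12}. We also take the idea that a greedy sign makes the linear term beat the quadratic one, and the use of a drift argument in the manner of \cite{Haj82}. In particular, the case of Lemma~\ref{l:track} with zero target is essentially due to them. Our proof of it is shorter: one application of Cauchy--Schwarz replaces their division of the rows into classes, the selection of a dominant class, and the Littlewood--Offord bound.

Signing against the gradient of a potential also appears in \cite{Wen26}. For Gaussian columns, the fact that one sign can supply a drift of constant Euclidean norm underlies \cite{FJLN26,JL26}, and \cite{JL26} uses a final block of columns to raise the row sums in the ABP.

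What we add is the reduction \eqref{eq:flip} of the cluster theorems to balancing, which we have not seen elsewhere, and a second use of the barrier to walk away from any large-margin solution. The only outside results needed for the three theorems are the textbook bounds on the norm of a random matrix and on the size of a net. Both enter only in Section~\ref{s:local}.

\section{Results}

Throughout, $\|\cdot\|$ is the Euclidean norm and $x_+=\max(x,0)$. An event holds with high probability if its probability tends to $1$ as $n\to\infty$ with the other parameters fixed. We set
\[
K:=2^{36},\qquad \beta(\kappa,\alpha):=8\big(\kappa\sqrt\alpha+3K\alpha\big)_+ ,
\]
and make no attempt to optimize constants.

\begin{defn}[Cluster]
Join two solutions by an edge when their Hamming distance is one. The clusters are the connected components of this graph. The diameter of a cluster is the largest Hamming distance between two of its points.
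\end{defn}

The three theorems below carry the same numbers as their counterparts in \cite{ALS22}. The first gives the wide web.

\begin{thm}\label{t:web}\text{}\\
1. (SBP) Let $\kappa>0$ and $0<\alpha<\kappa^2/(9K^2)$. With high probability some cluster has diameter $n$.\\
2. (ABP) Let $\kappa\in\bR$ and $0<\veps\le 1$, and suppose that $\beta(\kappa,\alpha)<\veps$. With high probability some cluster has diameter at least $(1-\veps)n$.
\end{thm}

Since $\beta(\kappa,\alpha)\to0$ as $\alpha\to0$, the hypothesis of part 2 holds for all $\alpha$ below a positive constant depending on $\kappa$ and $\veps$. The second theorem says that the cluster can be reached efficiently.

\begin{thm}\label{t:algo}
For each model there is a deterministic algorithm which, given $G$ and $\kappa$, computes in time $O(n^2)$ a vector $X\in\{\pm1\}^n$ with the following property.\\
1. (SBP) If $\kappa>0$ and $0<\alpha<\kappa^2/(9K^2)$, then with high probability $X$ is a solution and its cluster has diameter $n$.\\
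2. (ABP) If $\beta(\kappa,\alpha)<1$, then with high probability $X$ is a solution. If moreover $\beta(\kappa,\alpha)<\veps$, then with high probability its cluster has diameter at least $(1-\veps)n$.
\end{thm}

As $\kappa\to0$, the SBP density covered here has order $\kappa^2$, compared with $\kappa^{10}$ in \cite{ALS22}. For Gaussian $G$, the order $\kappa^2$ is the limit of online algorithms even for finding a single solution \cite{GKPX23}.

The third theorem holds at every density.

\begin{defn}
A vector $X\in\{\pm1\}^n$ is a $\kappa'$-solution if all entries of $GX/\sqrt n$ belong to $I_{\kappa'}$.
\end{defn}

\begin{thm}\label{t:local}
Let $\alpha>0$. Let $0<\kappa'<\kappa$ in the SBP, or $\kappa'>\kappa$ in the ABP. There is $d>0$ such that, with high probability, every $\kappa'$-solution belongs to a cluster of $S(G)$ of diameter at least $dn$.
\end{thm}

In \cite{ALS22} this is stated for a $1-o(1)$ fraction of the $\kappa'$-solutions. As in that paper, it yields linear sized clusters up to capacity. Put $\tilde\alpha_c(\kappa)=-\log2/\log\bP(|N|\le\kappa)$, where $N$ is standard normal. By \cite{ALS21}, the SBP has a solution with high probability whenever $\alpha<\tilde\alpha_c(\kappa)$.

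\begin{cor}\label{c:cap}
In each of the following cases there is $d>0$ such that, with high probability, some cluster has diameter at least $dn$.\\
1. (SBP) $0<\alpha<\tilde\alpha_c(\kappa)$.\\
2. (ABP) $0<\alpha<\alpha_c(\kappa)$, under the assumption made in \cite{ALS22} that the model has a sharp satisfiability threshold $\alpha_c$ which is right continuous in $\kappa$.
\end{cor}

\subsection{Open problems}

Our argument leaves two quantitative questions unanswered.

\begin{ques}
As $\kappa\to0$, does the SBP have a cluster of diameter $n$ at densities of larger order than $\kappa^2$?
\end{ques}

\begin{ques}
Can an online algorithm reach a cluster of diameter $n$ in the SBP at every density at which one can find a solution?
\end{ques}

\section{Barrier Algorithm}

We first define the potential that is used in all the proofs. Let $I\subset\bR$ be a nonempty closed interval, possibly a point or a half-line. For $x\in\bR$ write $\rho=\dist(x,I)$. Set $f(x)=\infty$ if $\rho\ge1$, and otherwise
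\[
f(x):=y^3,\qquad\text{where } y:=\frac{\rho}{1-\rho}.
\]
The barrier around $I$ is the function $\Phi(s):=\sum_{i=1}^m f(s_i)$ on $\bR^m$. Note that $1+y=1/(1-\rho)$ and $dy/d\rho=(1+y)^2$. It follows that $f$ is $C^2$ on $\{\rho<1\}$, with
\begin{equation}\label{eq:der}
|f'|=3y^2(1+y)^2,\qquad f''=6y(1+2y)(1+y)^3\le12(1+y)^5 .
\end{equation}

The algorithm uses $I=\{0\}$ and the step size $h=1/(K\sqrt m)$. It is given deterministic target increments $b_1,\dots,b_n\in\bR^m$ with $\|b_t\|\le1/8$.
\begin{itemize}
\item Start from $s^0=0\in\bR^m$.
\item For $t=1,\dots,n$, set
\[
X_t=-\sgn\ip{\nabla\Phi(s^{t-1})}{g_t},\qquad s^t=s^{t-1}+h(X_tg_t-b_t).
\]
If the inner product vanishes, or if $\Phi(s^{t-1})=\infty$, take $X_t=1$.
\end{itemize}
Thus $X_t$ is a weighted majority vote of the rows, in which a row at position $x\in(-1,1)$ has weight $x^2/(1-|x|)^4$. Each step takes $O(m)$ arithmetic operations, so the running time is $O(n^2)$. Numbers with $O(\log n)$ bits are enough, as we note at the end of Section~\ref{s:main}.

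\subsection{Barrier algorithm for symmetric perceptron}

We take $b_t=0$ for all $t$.

\subsection{Barrier algorithm for asymmetric perceptron}

Let $\mathbf 1\in\bR^m$ be the all-ones vector. We take
\[
\ell:=\Big\lceil 8\sqrt m\,\big(\kappa\sqrt n+3K\sqrt m\big)_+\Big\rceil,\qquad
b_t:=\begin{cases}0,&t\le n-\ell,\\ \mathbf 1/(8\sqrt m),&t>n-\ell.\end{cases}
\]
Then $\ell/n\to\beta(\kappa,\alpha)$. In particular $\ell\le n$ for large $n$ when $\beta(\kappa,\alpha)<1$.

\section{Paths of solutions}

In this section we state two lemmas and deduce the theorems from them. The lemmas are proved in Sections~\ref{s:main} and~\ref{s:local}.

\subsection{Cluster of large diameter}

\begin{lem}\label{l:track}
With probability at least $1-(n+1)\exp(-m^{1/6})$, the output $X$ of the algorithm satisfies
\[
\Big\|\sum_{j\le t}(X_jg_j-b_j)\Big\|_\infty\le K\sqrt m\qquad\text{for all }0\le t\le n.
\]
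\end{lem}

Suppose that this event holds. In the SBP, \eqref{eq:flip} gives
\[
\|GX^{(t)}\|_\infty\le3K\sqrt m\le\kappa\sqrt n\qquad\text{for }0\le t\le n.
\]
So $X$ and $-X$ are solutions in the same cluster. In the ABP, \eqref{eq:flip} gives, for every row $i$,
\[
(GX^{(t)})_i\ge\frac{\ell}{8\sqrt m}-3K\sqrt m\ge\kappa\sqrt n\qquad\text{for }0\le t\le n-\ell .
\]
So $X$ is a solution whose cluster has diameter at least $n-\ell$. This exceeds $(1-\veps)n$ for large $n$ when $\beta(\kappa,\alpha)<\veps$. Theorem~\ref{t:algo} follows, and with it Theorem~\ref{t:web}.

\subsection{Linear sized cluster}\label{ss:linear}

Let $\alpha,\kappa,\kappa'$ be as in Theorem~\ref{t:local}. We now use the barrier with the parameters
\[
\bar\kappa:=\frac{\kappa+\kappa'}2,\qquad \delta:=\frac{|\kappa-\kappa'|}{2},\qquad I:=\delta^{-1}I_{\bar\kappa},\qquad h:=\frac1{\delta\sqrt n},
\]
and put $F(Y):=\Phi(hGY)$ for $Y\in\{\pm1\}^n$. Then $F$ vanishes on $\kappa'$-solutions. If $F(Y)<\infty$, all entries of $GY/\sqrt n$ are within $\delta$ of $I_{\bar\kappa}$, so $Y\in S(G)$.

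\begin{lem}\label{l:flip}
There is $d\in(0,1)$ such that the following holds with high probability. Let $X$ be any $\kappa'$-solution. Let $Y\in\{\pm1\}^n$ be any vector at Hamming distance $t\le dn$ from $X$ with $F(Y)\le tK\alpha/\delta^2$. Then there is an index $j$ with $Y_j=X_j$ such that flipping $Y_j$ increases $F$ by at most $K\alpha/\delta^2$.
\end{lem}

Start at $Y=X$ and apply the lemma for $t=0,1,\dots,\lfloor dn\rfloor$. The potential stays finite, so we obtain a path of solutions that ends at distance more than $dn$ from $X$. This gives Theorem~\ref{t:local}.

\section{Proof of Theorem \ref{t:web} and Theorem \ref{t:algo}}\label{s:main}

\subsection{Bounds on one step}

The first lemma is deterministic and holds for every $I$. It bounds the second order term by a small multiple of the gradient, plus a constant.

\begin{lem}\label{l:step}
Let $h>0$ and $s,v\in\bR^m$ satisfy $Kh^2(1+\Phi(s))\le1$ and $\|v\|_\infty\le2h$. Then, with $w=\nabla\Phi(s)$,
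\[
\Phi(s+v)\le\Phi(s)+\ip wv+\frac h8\|w\|+Kmh^2 .
\]
\end{lem}

\begin{proof}
Let $\rho_i,y_i$ be the values of $\rho,y$ at $s_i$. We have $(1+y_i)^2\le4(1+y_i^3)\le4/(Kh^2)$, so $1-\rho_i=1/(1+y_i)\ge4h$. Between $s_i$ and $s_i+v_i$ we therefore have $1-\rho\ge(1-\rho_i)/2$, and hence $1+y\le2(1+y_i)\le4\max(1,y_i)$. On this segment, \eqref{eq:der} and the bound $|w_i|\ge y_i^4$ give
\[
f''\le12\cdot4^5\max(1,y_i)^5\le2^{14}\big(1+y_i^{4}\,y_i^{3/2}\big)\le2^{14}\big(1+|w_i|\sqrt{f(s_i)}\big).
\]
By Taylor's theorem and Cauchy--Schwarz,
\[
\Phi(s+v)-\Phi(s)-\ip wv\le2^{15}h^2\big(m+\|w\|\sqrt{\Phi(s)}\big).
\]
The claim follows because $h\sqrt{\Phi(s)}\le K^{-1/2}=2^{-18}$.
\end{proof}

The second lemma is a form of Khintchine's inequality, with the classical fourth moment proof.

\begin{lem}\label{l:khin}
If $g$ is uniform in $\{\pm1\}^m$ and $\|u\|\le1/8$, then $\E\, e^{-|\ip ug|}\le e^{-3\|u\|/8}$.
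\end{lem}

\begin{proof}
Let $\xi=|\ip ug|$, so that $\E\xi^2=\|u\|^2$ and $\E\xi^4\le3\|u\|^4$. H\"older's inequality $(\E\xi^2)^3\le(\E\xi)^2\,\E\xi^4$ gives $\E\xi\ge\|u\|/2$. Hence $\E e^{-\xi}\le1-\E\xi+\E\xi^2\le1-3\|u\|/8$.
\end{proof}

\subsection{Proof of Lemma \ref{l:track}}

Write $\Phi_t=\Phi(s^t)$, and let $\tau$ be the first time that $\Phi_t>2m$, with $\tau=\infty$ if there is none. If $\tau>n$, then $\|s^t\|_\infty<1$ for all $t$, which implies the conclusion of the lemma. So it suffices to bound $\bP(\tau\le n)$.

Condition on $g_1,\dots,g_{t-1}$, suppose that $\tau\ge t$, and put $w=\nabla\Phi(s^{t-1})$. Since $Kh^2(1+2m)\le3/K$, Lemma~\ref{l:step} applies with $v=h(X_tg_t-b_t)$. By the choice of $X_t$ and the bound $\|b_t\|\le1/8$,
\begin{equation}\label{eq:inc}
\Phi_t-\Phi_{t-1}\le-h|\ip w{g_t}|+\frac h4\|w\|+\frac1K .
\end{equation}
By \eqref{eq:der} we have $12y^3\le|f'|\le12(1+y^4)$. Summing over the rows gives
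\[
12\Phi_{t-1}\le\|w\|_1\le12\big(m+\Phi_{t-1}^{4/3}\big)\le48m^{4/3}.
\]
Since $\|w\|_1/\sqrt m\le\|w\|\le\|w\|_1$, it follows that
\[
\frac{12\Phi_{t-1}}{Km}\le h\|w\|\le\frac{m^{5/6}}8 .
\]
Let $\lambda=m^{-5/6}$. The upper bound allows us to apply Lemma~\ref{l:khin} with $u=\lambda hw$. Together with \eqref{eq:inc} and the lower bound, this gives
\begin{equation}\label{eq:mgf}
\E\big[e^{\lambda(\Phi_t-\Phi_{t-1})}\,\big|\,g_1,\dots,g_{t-1}\big]
\le\exp\Big(\frac\lambda K-\frac{\lambda h\|w\|}8\Big)
\le\exp\Big(\frac\lambda K\Big(1-\frac{3\Phi_{t-1}}{2m}\Big)\Big).
\end{equation}
The right side is at most $1$ if $\Phi_{t-1}\ge m$, and at most $2$ otherwise. Therefore $M_t=\exp(\lambda\Phi_{\min(t,\tau)})$ satisfies $\E M_t\le\E M_{t-1}+e^{\lambda m}$. As $M_0=1$, we get $\E M_n\le(n+1)e^{\lambda m}$. By Markov's inequality,
\[
\bP(\tau\le n)\le e^{-2\lambda m}\,\E M_n\le(n+1)\exp(-m^{1/6}).
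\]
This proves Lemma~\ref{l:track}, and so Theorems~\ref{t:web} and~\ref{t:algo} for both models.\qed

\begin{rem}
It is enough to compute $\ip w{g_t}$ to within $1/4$. This adds at most $h/2\le1/(2K)$ to \eqref{eq:inc} and turns the $1$ in \eqref{eq:mgf} into $3/2$, which does not affect the rest of the proof. The prefix sums are integer vectors, and before time $\tau$ the values of $f'$ and $f''$ are polynomially bounded. So $O(\log n)$ bits give this accuracy.
\end{rem}

\section{Proof of Theorem \ref{t:local}}\label{s:local}

Here the gradient depends on all of $G$, so we need Khintchine's inequality uniformly in the direction. For sparse directions it follows from a standard net argument.

\begin{lem}\label{l:net}
For every $\alpha>0$ there are $A\ge1$ and $\eta>0$ such that, with high probability, $\|G\|_{\mathrm{op}}\le A\sqrt n$ and
\[
\|G^{\mathsf T}w\|_1\ge\frac n4\|w\|\qquad\text{for all $w\in\bR^m$ with at most $\eta n$ nonzero entries.}
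\]
\end{lem}

\begin{proof}
For an absolute constant $C$, we have $\|G\|_{\mathrm{op}}\le C(\sqrt m+2\sqrt n)$ with probability at least $1-2e^{-n}$ \cite[Theorem 4.4.5]{Ver18}. This gives $A$. For a fixed unit vector $w$, Lemma~\ref{l:khin} with $u=w/8$ and the independence of the columns give
\[
\bP\big(\|G^{\mathsf T}w\|_1\le n/3\big)\le e^{n/24}e^{-3n/64}=e^{-n/192}.
\]
Let $\eta<\alpha$ and $k=\lfloor\eta n\rfloor$. The unit sphere of $\bR^k$ has a $1/(12A)$-net of size at most $(1+24A)^k$ \cite[Corollary 4.2.13]{Ver18}. Take such a net in each $k$-dimensional coordinate subspace of $\bR^m$. For small $\eta$ the total number of points is at most
\[
\binom mk(1+24A)^k\le\big(e\alpha(1+24A)/\eta\big)^{\eta n}\le e^{n/200}.
\]
So with high probability $\|G^{\mathsf T}w\|_1>n/3$ at all of them. Moving $w$ by at most $1/(12A)$ changes $\|G^{\mathsf T}w\|_1$ by at most $\sqrt n\,\|G\|_{\mathrm{op}}/(12A)\le n/12$, and the lemma follows.
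\end{proof}

\subsection{Proof of Lemma \ref{l:flip}}

We use the notation of Section~\ref{ss:linear} and work on the event of Lemma~\ref{l:net}. The rest of the argument is deterministic. Let $L=\max(|\kappa|,|\kappa'|)$, and choose $d\in(0,1)$ so small that
\[
\frac{4A^2d}{\delta^2}\le\eta,\qquad A\Big(1+\frac L\delta\Big)\sqrt d\le\frac1{16},\qquad\frac{K^2\alpha d}{\delta^4}\le\frac12 .
\]
Let $X$ and $Y$ be as in the lemma. Put $J=\{j:Y_j\ne X_j\}$, $w=\nabla\Phi(hGY)$ and $a_j=Y_j\ip w{g_j}$.

We first show that $w$ is sparse. If $w_i\neq0$, then $(GY)_i/\sqrt n\in I_\kappa\setminus I_{\bar\kappa}$. In both models this implies
\[
|(GY)_i|\le L\sqrt n\qquad\text{and}\qquad|(GY-GX)_i|\ge\delta\sqrt n .
\]
Since $\|G(Y-X)\|^2\le4A^2dn^2$, the number of such rows is at most $4A^2dn/\delta^2\le\eta n$.

Next we find a good coordinate. By Lemma~\ref{l:net} and Cauchy--Schwarz,
\[
\sum_{j=1}^n|a_j|\ge\frac n4\|w\|,\qquad
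\Big|\sum_{j=1}^na_j\Big|=|\ip w{GY}|\le\frac{2AL\sqrt d}{\delta}\,n\|w\|,\qquad
\sum_{j\in J}|a_j|\le A\sqrt d\,n\|w\| .
\]
Therefore
\[
\sum_{j\notin J}(a_j)_+\ge\frac12\sum_{j=1}^n\big(|a_j|+a_j\big)-\sum_{j\in J}|a_j|\ge\frac n{16}\|w\|.
\]
So some $j\notin J$ has $a_j\ge\|w\|/16$. (If $w=0$, any $j\notin J$ will do.)

Flipping $Y_j$ adds $v=-2hY_jg_j$ to $hGY$, and $\ip wv=-2ha_j\le-h\|w\|/8$. For large $n$ we have
\[
Kh^2\big(1+F(Y)\big)\le\frac K{\delta^2n}+\frac{K^2\alpha d}{\delta^4}\le1.
\]
By Lemma~\ref{l:step}, the flip increases $F$ by at most $Kmh^2\le K\alpha/\delta^2$. This proves Lemma~\ref{l:flip}, and so Theorem~\ref{t:local}.\qed

\subsection{Proof of Corollary \ref{c:cap}}

In the SBP, continuity of $\tilde\alpha_c$ gives $\kappa'\in(0,\kappa)$ with $\alpha<\tilde\alpha_c(\kappa')$. In the ABP, right continuity gives $\kappa'>\kappa$ with $\alpha<\alpha_c(\kappa')$. In both cases a $\kappa'$-solution exists with high probability, and Theorem~\ref{t:local} applies to it.\qed

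\end{document}
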